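\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\KL}{\mathrm{KL}}

\title{Polynomial Domain Aggregation for Multi-Source Domain Adaptation: Sharp Rates beyond Weighted Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrepancy bounds for multi-source adaptation control the target loss by a weighted average of source losses. The bound of Wen, Greiner and Schuurmans needs weights that are fixed in advance, and its complexity term does not shrink as sources are added. We construct a single bound, computed from the data, that competes with all weight vectors at once. For finite hypothesis classes its error is minimax optimal up to universal constants, jointly in the number of sources $k$, the sample size $m$ per source, the complexity and confidence parameter $D$, and the spread of the competing weights. When these weights cover a fixed fraction of the sources and $k\ge 2D$, the optimal error has order $\max\{m^{-1/2}\log^{-3/2}(k/D),\,m^{-2}\}$. Every rule that ranks hypotheses by a penalized weighted average can lose order $m^{-1/2}$, however large $k$ is.
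\end{abstract}

\section{Introduction}

Labelled data often come from many small sources, such as devices or clinics, while the model is meant for a target population that has supplied no labels. Each source gives an upper bound on the target loss, but its sample may be too small to evaluate that bound accurately. Averaging over the informative sources would reduce the noise. The difficulty is that the same noisy samples must tell us which sources are informative.

\citet{wen} proved a generalization bound for a weighted average of $k$ sources with $m$ examples each. Their algorithm, DARN, minimizes over the weights, although the bound is proved for weights chosen before sampling. For fixed weights, the best known bounds depend on the full effective sample size \citep{bendavid,afl,lmsa}. The known bounds that hold for all weights \citep{afl,best} lose this benefit: against weights that discard half of the sources, their error is at least of order $m^{-1/2}$, the error of a single source. We ask how well any procedure can compete with the best weights.

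We make three contributions. First, we prove a bound that competes with every weight vector simultaneously and whose error can be as small as $m^{-2}$ (Theorem~\ref{thm:main}). It also has a version with estimated discrepancies (Corollary~\ref{cor:mix}). Second, we give the aggregation rule behind it, which sums clipped estimates of Chebyshev polynomials of the source losses. Third, we prove a matching lower bound for all learners, with no logarithmic gap (Theorem~\ref{thm:lower}), and show that weighted averaging cannot attain it (Proposition~\ref{prop:mono}). The polynomial method is adapted from the Gaussian estimation theory of \citet{cdrv}.

Section~\ref{sec:bg} recalls the existing bound, and Section~\ref{sec:method} presents the new bound and its algorithm. Section~\ref{sec:related} covers related work. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

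\section{Background on Multi-source Generalization}
\label{sec:bg}

The sources $S_1,\dots,S_k$ and the target $T$ are distributions of labelled examples $z=(x,y)$, and labels may be noisy. We observe independent samples $\widehat S_i$, each of $m$ iid examples from $S_i$, where $k,m\ge2$. The loss $L$ is scaled to take values in $[0,1]$. For a domain $P$ and hypotheses $h,h'\in\Hcal$, write $\Lcal_P(h)=\EE_P L(h(x),y)$ and $\Lcal_P(h,h')=\EE_PL(h(x),h'(x))$. The discrepancy \citep{mmr} is
\[
\disc(P,Q)=\sup_{h,h'\in\Hcal}|\Lcal_P(h,h')-\Lcal_Q(h,h')|.
\]
For $\alpha$ in the probability simplex $\Delta\subset\mathbb R^k$, let $s_\alpha=1/\|\alpha\|_2^2\in[1,k]$ be the \emph{effective number of sources}. Logarithms are natural, the symbols $\lesssim$ and $\asymp$ hide universal constants, and suprema are assumed measurable.

The domains are related through given \emph{offsets} $b_i\ge0$ such that
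\begin{equation}
\Lcal_T(h)\ \le\ g_i(h):=\Lcal_{S_i}(h)+b_i\qquad\text{for all }h\in\Hcal,\ i\in[k].
\label{eq:offset}
\end{equation}
Following \citet{cortes}, \citet{wen} take $b_i=\disc(T,S_i)+\eta_{\Hcal,i}$, where $\eta_{\Hcal,i}$ measures how well one hypothesis fits the labels of both domains. Their proof uses this choice only through \eqref{eq:offset}. Another valid choice is the label discrepancy $\sup_h|\Lcal_T(h)-\Lcal_{S_i}(h)|$ of \citet{drift}.

\begin{theorem}[Theorem 2, \citealp{wen}]
\label{thm:wen}
Fix $\alpha\in\Delta$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $h\in\Hcal$,
\[
\Lcal_T(h)\le\sum_i\alpha_i\Big(\Lcal_{\widehat S_i}(h)+b_i+2\mathfrak R_m(\Hcal_{S_i})\Big)+\sqrt{\frac{\log(1/\delta)}{2s_\alpha m}},
\]
where $\mathfrak R_m(\Hcal_{S_i})$ is the Rademacher complexity of the loss class on source $i$.
\end{theorem}

The right side is an observable substitute for the population bound $\sum_i\alpha_ig_i(h)$. We call the amount by which such a substitute exceeds the population bound its \emph{slack}. For a finite class, the slack of Theorem~\ref{thm:wen} can have order $\sqrt{\log|\Hcal|/m}$ for every $\alpha$.

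\section{Polynomial Domain Aggregation}
\label{sec:method}

\subsection{Theory}

Let $\Fcal=\{z\mapsto L(h(x),y):h\in\Hcal\}$. Let $\Pi$ be the number of distinct restrictions of $\Fcal$ to the $2km$ points formed by the source samples and an independent copy of them. Fix $\delta\in(0,1)$ and a known finite number $N$, and define $D$, as follows:
\begin{equation}
N\ge\min\{|\Fcal|,\ km\,\EE\Pi\},\qquad D=5+\log(N/\delta).
\label{eq:D}
\end{equation}
A finite class allows $N=|\Hcal|$. For the 0-1 loss and VC dimension $d\ge1$, Sauer's lemma allows $D\lesssim d\log(km)+\log(1/\delta)$.

For infinite real-valued classes, attach an independent uniform $t\in[0,1]$ to each example and replace each $\phi\in\Fcal$ by $\mathbf 1\{\phi(z)>t\}$. This preserves all expected losses and gives the same estimate of $D$, with $d$ the pseudo-dimension of $\Fcal$. More generally, suppose that on any $2km$ points $\Fcal$ has a sup-norm cover of radius $\epsilon$ and size $M$. Within one ball, each rounded value is undetermined with probability at most $2\epsilon$, so the rounded class has $\EE\Pi\le M(1+2\epsilon)^{2km}$.

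For $s\in[1,k]$, define the rate
\begin{equation}
\begin{split}
r(s)&=\min\left\{1,\ \sqrt{\frac{D}{sm}}+\frac{\log(k/s)\,\log(ek/s)}{\sqrt m\ \Lambda(s)^{3/2}}\right\},\\
\Lambda(s)&=\min\left\{m,\ \log\Big(\frac{ek}{s}+\frac{(k-s)^2}{kD}\Big)\right\}.
\end{split}
\label{eq:rate}
\end{equation}
The main result follows; Appendix~\ref{app:upper} contains its proof.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:offset}. Let $U(h)$ be the statistic of Section~\ref{sec:algo}, which is computed from the source samples, the offsets and $D$. There is a universal constant $C$ such that, with probability at least $1-\delta$, simultaneously for all $h\in\Hcal$ and all $\alpha\in\Delta$,
\begin{equation}
\Lcal_T(h)\ \le\ \min_ig_i(h)\ \le\ U(h)\ \le\ \sum_i\alpha_ig_i(h)+C\,r(s_\alpha).
\label{eq:main}
\end{equation}
On the same event, every minimizer $\widehat h$ of $U$ satisfies
\begin{equation}
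\Lcal_T(\widehat h)\ \le\ \inf_{h\in\Hcal,\ \alpha\in\Delta}\Big\{\sum_i\alpha_i\big(\Lcal_{S_i}(h)+b_i\big)+C\,r(s_\alpha)\Big\}.
\label{eq:oracle}
\end{equation}
The last two inequalities of \eqref{eq:main} hold for any family of $[0,1]$-valued functions and any offsets, without \eqref{eq:offset}.
\end{theorem}

We make four observations.
(1)~The term $\sqrt{D/(sm)}$ is the cost of learning with known weights. The other term is the cost of not knowing them.
(2)~If $s\ge k/2$ and $k-s\lesssim\sqrt{kD}$, then $r(s)\lesssim\sqrt{D/(km)}$. About $\sqrt{kD}$ sources can therefore be discarded at no cost in the rate. At the other extreme, $r(1)\asymp\min\{1,\sqrt{(D+\log k)/m}\}$.
(3)~If $k/16\le s\le k/2$ and $k\ge2D$, then
\begin{equation}
r(s)\asymp\max\left\{\frac1{\sqrt m\,\log^{3/2}(k/D)},\ \frac1{m^2}\right\}.
\label{eq:half}
\end{equation}
The slack thus falls below the noise level of any one source. It keeps falling until $\log(k/D)$ is of order $m$.
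(4)~For one prescribed $\alpha$, a Rademacher bound may have better constants or a better complexity term. The minimum of $U$ and such a bound, each at level $\delta/2$, has both guarantees.

We now compare \eqref{eq:main} with earlier finite-sample bounds. With fixed weights, \citet{bendavid}, \citet{afl} and \citet{lmsa} obtain slack of order $\sqrt{D/(s_\alpha m)}$. To cover all of $\Delta$, \citet{afl} add the logarithm of a covering number of $\Delta$ to $D$. The resulting slack is at least of order $\sqrt{k/(s_\alpha m)}\ge m^{-1/2}$. The uniform bound of \citet{best} adds a multiple of the $\ell_1$ distance to reference weights, which is a constant when the reference is uniform and half of the sources are dropped. A union bound over subsets, in the manner of \citet{kkg}, leads to $\sqrt{D/(s_\alpha m)}+\sqrt{\log(ek/s_\alpha)/m}$; see Lemma~\ref{lem:linear}. None of these three uniform bounds goes below $m^{-1/2}$ in the regime of \eqref{eq:half}.

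\citet{bendavid} and \citet{lmsa} also use the discrepancy to the mixture $S_\alpha=\sum_i\alpha_iS_i$, which is at most the average of the discrepancies. Theorem~\ref{thm:main} yields this refinement too, and the discrepancies need not be known.

\begin{corollary}
\label{cor:mix}
Suppose that for some unknown $h^\circ\in\Hcal$ and given numbers $\eta_i$,
\[
|\Lcal_T(h)-\Lcal_T(h,h^\circ)|+|\Lcal_{S_i}(h)-\Lcal_{S_i}(h,h^\circ)|\le\eta_i\qquad\text{for all }h\in\Hcal,\ i\in[k].
\]
Let $\widehat T$ be an unlabelled target sample with $\disc(T,\widehat T)\le e_T$ with probability at least $1-\delta$. Define $D$, $r$ and $U$ for the family $\phi_{h,h'}(z)=\frac12[1+L(h(x),y)-L(h(x),h'(x))]$ with offsets $\eta_i/2$, and set
\[
V(h)=e_T+\sup_{h'\in\Hcal}\big\{\Lcal_{\widehat T}(h,h')+2U(\phi_{h,h'})-1\big\}.
\]
With probability at least $1-2\delta$, for all $h\in\Hcal$ and $\alpha\in\Delta$,
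\[
\Lcal_T(h)\le V(h)\le\sum_i\alpha_i\big(\Lcal_{S_i}(h)+\eta_i\big)+\disc(T,S_\alpha)+2C\,r(s_\alpha)+2e_T .
\]
\end{corollary}

A common value of the $\eta_i$ only shifts $V$, so it is not needed in order to minimize $V$.

\subsection{Algorithm}
\label{sec:algo}

Fix $\phi\in\Fcal$, and write $U(h)=U(\phi)$ when $\phi$ is the loss of $h$. Let $\theta_i$ and $\widehat\theta_i$ be the population and sample means of $\phi$ on source $i$. Put $g_i=\theta_i+b_i$ and $b_*=\min_ib_i$. The first step is a weighted average with a penalty that is valid for all weights:
\[
U_0=\min_{\alpha\in\Delta}\Big\{\sum_i\alpha_i(\widehat\theta_i+b_i)+\rho(s_\alpha)\Big\},\qquad
\rho(s)=\min_{j\in[k]}\left\{\sqrt{\frac{2\log(k/j)}m}+2\sqrt{\frac{D+3j}{sm}}\right\}.
\]

The second step tests, for levels $u\le U_0$, whether $g_i\ge u$ for all $i$. Let $T_p$ be the Chebyshev polynomial of even degree $p\le m$, and let
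\begin{equation}
Q_p(y)=\frac{1-T_p(2y-1)}2=-4^{p-1}\prod_{l=1}^p\Big(y-\cos^2\frac{\pi l}p\Big).
\label{eq:Q}
\end{equation}
It satisfies $Q_p(\cos^2\omega)=\sin^2(p\omega)$ and $Q_p(\cosh^2\omega)=-\sinh^2(p\omega)$. Thus it stays in $[0,1]$ on $[0,1]$ and falls steeply to the right of $1$.

Take $p$ disjoint blocks of $n=\lfloor m/p\rfloor$ examples from each source. For $u\in[b_*,b_*+1]$, put $c_i=(u-b_i)_+\in[0,1]$ and
\begin{equation}
Y_{il}=\prod_{z\in\text{block }l\text{ of }\widehat S_i}\Big(1-\frac{\phi(z)-c_i}{\sqrt n}\Big),\qquad
X_i=-4^{p-1}\prod_{l=1}^p\Big(Y_{il}-\cos^2\frac{\pi l}p\Big).
\label{eq:score}
\end{equation}
By independence, $\EE X_i=Q_p\big((1-(\theta_i-c_i)/\sqrt n)^n\big)$, whatever the distribution of the loss. A source with $g_i\ge u$ has expected score in $[0,1]$, and a source with $g_i<u$ has negative expected score. The scores have heavy tails, so we clip them. Let
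\[
W_i(\phi,u)=\max\{-1,\min\{1,\lambda_pX_i\}\},\qquad
\lambda_p=8^{-p}\sqrt{\frac Dk},\qquad \gamma_p=8^p\sqrt{\frac D{km}} .
\]
On the grid $G_p=\{b_*+j\gamma_p:j=0,1,\dots\}\cap[b_*,b_*+1]$, define
\begin{equation}
U_p=\gamma_p+\max\Big\{u\in G_p:\ u\le U_0,\ \ \sum_iW_i(\phi,u)\ge-6(D+p)\Big\},
\label{eq:Up}
\end{equation}
with $U_p=\infty$ if the set is empty. Finally, $U(\phi)$ is the minimum of $b_*+1$, $U_0$, and all $U_p$ with $p$ even and $2\le p\le\min\{m,\log k\}$.

\subsection{Complexity}

For one hypothesis, $U_0$ requires $k$ minimizations over $\Delta$ of a linear function plus a multiple of $\|\alpha\|_2$. Each is solved by the binary search of \citet{wen}. A test at one level costs $O(km)$ arithmetic operations, and the grids contain $O(\sqrt{km})$ levels in total. The polynomial step therefore costs $O((km)^{3/2})$. We make no claim about the cost of minimizing $U$ over an infinite class.

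\section{Related Work}
\label{sec:related}

Weighted empirical losses with discrepancy penalties have been analyzed by \citet{bendavid}, \citet{kl}, \citet{wen} and \citet{best}. \citet{lmsa} select the weights using labelled target data, which we do not have. Limits on adapting to unknown source quality are known under transfer exponents \citep{hk,hx} and in parameter estimation with unknown biases \citep{cm}. Those models differ from \eqref{eq:offset}, where every source gives a valid one-sided bound and only its tightness is unknown.

The closest work in technique is that of \citet{cdrv}. They determine the minimax risk of estimating the smallest of $k$ Gaussian means with known variance, when $s$ of the means equal the minimum. We take from them the ideas of composing a Chebyshev polynomial with an exponential, inverting a family of tests, and proving the lower bound by moment matching, a method that goes back to \citet{lns}. The logarithmic exponents $2$ and $3/2$ in \eqref{eq:rate} already occur in their rate.

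Their estimator uses the known Gaussian Laplace transform. The block products \eqref{eq:score} replace it when the loss distributions are unknown and differ across sources. Theorems~\ref{thm:main} and~\ref{thm:lower} also give the sharp dependence on $D$, which is what learning over a class requires. They cover arbitrary weights without ties among the means, and they identify the limit $m^{-2}$. That limit arises because a mixture of binomials reveals only $m$ moments, a fact also central to \citet{tkv}. Our clipping follows the idea of \citet{catoni}, and Lemma~\ref{lem:offset} is an offset symmetrization argument in the style of \citet{lrs}.

\section{Lower Bounds}
\label{sec:lower}

The rate \eqref{eq:rate} is optimal throughout its range. The results of this section are proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
There is a universal $c>0$ with the following property. Let $k,m,N\ge2$ and $s\in[k]$ be integers, let $0<\delta\le1/16$, and put $D=5+\log(N/\delta)$. Let $\Hcal$ consist of the $N$ coordinate functions on $\{\pm1\}^N$, with the 0-1 loss and offsets $b_i=1/4$. Consider any learner, possibly randomized and improper, that knows $s$ and the target input distribution. There are domains with $|\Lcal_T(h)-\Lcal_{S_i}(h)|\le b_i$ for all $h\in\Hcal$ and $i\in[k]$ on which, with probability greater than $\delta$, its output satisfies
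\[
\Lcal_T(\widehat h)\ >\ \min_{h\in\Hcal,\ \alpha:\,s_\alpha=s}\ \sum_i\alpha_ig_i(h)+c\,r(s).
\]
\end{theorem}

Theorem~\ref{thm:lower} uses noisy labels and offsets that bound the label discrepancy. The appendix also treats the exact setting of \citet{wen}, with deterministic labels, $\eta_{\Hcal,i}=0$ and $b_i=\disc(T,S_i)$. There, slack of order $r(s)$ is necessary for every bound that, like Theorem~\ref{thm:wen}, sees the target only through the offsets. We do not claim this in the deterministic setting for bounds that also use target inputs.

The next result explains why we leave weighted averages. Call $\Phi:\mathbb R^k\to\mathbb R$ \emph{increasing} if $\Phi(v)<\Phi(v')$ whenever $v_i<v_i'$ for all $i$. Every finite function of the form $\inf_{\alpha\in\Delta}\{\langle\alpha,v\rangle+\mathrm{pen}(\alpha)\}$ is increasing. This includes DARN's aggregation at any temperature. Quantiles and soft maxima are also increasing.

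\begin{proposition}
\label{prop:mono}
Let $k$ be a multiple of $16$, and let $\Phi$ be increasing and possibly dependent on $k$, $m$ and $\delta$. There is a problem with two hypotheses and absolute loss, whose offsets equal the label discrepancies, with the following property. With probability at least $1-e^{-k/512}$, the minimizer $\widehat h$ of $\Phi\big((\Lcal_{\widehat S_i}(h)+b_i)_{i\in[k]}\big)$ satisfies
\[
\Lcal_T(\widehat h)\ \ge\ \min_{h\in\Hcal,\ \alpha:\,s_\alpha=k/16}\ \sum_i\alpha_ig_i(h)+\frac1{16\sqrt m}.
\]
\end{proposition}

On the same problems, the excess in \eqref{eq:oracle} is at most of the order \eqref{eq:half}.

\section{Conclusion and Future Work}
\label{sec:conc}

We have determined the cost of competing with the best source weights under \eqref{eq:offset}, and shown that attaining it requires more than weighted averaging. The result concerns rates. The constants in our proof are very large, and the rate $m^{-2}$ needs exponentially many sources, which Theorem~\ref{thm:lower} shows to be unavoidable. For VC classes, our upper bound has $d\log(km)$ in $D$, whereas the lower bound with $N=2^d$ has $d$. It remains open to close this gap, to obtain a version in terms of Rademacher complexity, and to find practical constants.

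\appendix

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:mix}}
\label{app:upper}

In both appendices we write $g_\alpha=\sum_i\alpha_ig_i$ and, for a given $s$,
\[
\ell=\log\frac ks,\qquad \varepsilon=1-\frac sk,\qquad \Gamma=\log\frac kD,\qquad
\Lambda_0=\log\Big(e^{1+\ell}+\frac{\varepsilon^2k}D\Big).
\]
Then $\Lambda=\min\{m,\Lambda_0\}$, $\Lambda_0\ge1+\ell$ and $\varepsilon\le\ell$. Taking $j=\lceil s\rceil\le2s$ in the definition of $\rho$ gives
\begin{equation}
\sqrt m\,\rho(s)\le\sqrt{2\ell}+2\sqrt{D/s+6}.
\label{eq:rho}
\end{equation}

\subsection{Two concentration lemmas}

\begin{lemma}
\label{lem:linear}
With probability at least $1-Ne^{-D}$, we have $|\sum_i\alpha_i(\widehat\theta_i-\theta_i)|\le\rho(s_\alpha)$ for all $\phi\in\Fcal$ and $\alpha\in\Delta$. On this event,
\begin{equation}
\min_ig_i\le U_0\le g_\alpha+2\rho(s_\alpha)\qquad\text{for all }\phi\text{ and }\alpha.
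\label{eq:U0}
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_i=\widehat\theta_i-\theta_i$ and $\tau_j=\sqrt{2\log(k/j)/m}$. The function $F_j(v)=\exp\big(\frac m4\sum_i(|v_i|-\tau_j)_+^2\big)$ is convex. Jensen's inequality and symmetrization give $\EE\sup_\phi F_j(\xi)\le\EE\sup_\phi F_j(\zeta)$, where
\[
\zeta_i=\frac1m\sum_{l=1}^m\sigma_{il}\big(\phi(z_{il})-\phi(z'_{il})\big),
\]
the $z'_{il}$ form an independent copy of the samples, and the $\sigma_{il}$ are independent random signs.

Condition on both samples. The $\zeta_i$ are independent, and $\Pr(|\zeta_i|>t)\le2e^{-mt^2/2}$. Hence $\Pr\big(\frac m4(|\zeta_i|-\tau_j)_+^2>v\big)\le(2j/k)e^{-2v}$ for $v\ge0$. Integrating gives $\EE_\sigma F_j(\zeta)\le(1+2j/k)^k\le e^{2j}$. We bound the supremum by the sum over the $\Pi$ restrictions and use $\EE\Pi\le N$, to obtain $\EE\sup_\phi F_j(\xi)\le Ne^{2j}$.

By Markov's inequality, outside an event of probability $\sum_{j\ge1}Ne^{-D-j}\le Ne^{-D}$,
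\[
\sum_i(|\xi_i|-\tau_j)_+^2\le4(D+3j)/m\qquad\text{for all }\phi\text{ and }j.
\]
Cauchy--Schwarz now gives $\sum_i\alpha_i|\xi_i|\le\tau_j+2\|\alpha\|_2\sqrt{(D+3j)/m}$ for every $j$. Inequality \eqref{eq:U0} follows from the definition of $U_0$.
\end{proof}

\begin{lemma}
\label{lem:offset}
Consider a family of tuples $(W_1,\dots,W_k)$, where $W_i\in[-1,1]$ is a function of $\widehat S_i$. Let $W_i'$ be its value on an independent copy. Suppose that the expected number of distinct vectors $(W_i,W_i')_{i\in[k]}$ in the family is at most $N$. For $t>0$, with probability at least $1-Ne^{-t}$, every member satisfies
\[
\sum_iW_i\le\sum_i(\EE W_i+\EE W_i^2)+5t.
\]
\end{lemma}

\begin{proof}
Put $Z_i=W_i+W_i^2/2$. Then $|Z_i|\le\frac32|W_i|$ and
\[
W_i-\EE W_i-\EE W_i^2=Z_i-\EE Z_i-\tfrac12(W_i^2+\EE W_i^2).
\]
Apply Jensen's inequality, and swap each $\widehat S_i$ with its copy according to a random sign $\sigma_i$. This gives
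\[
\EE\sup\exp\Big(\frac15\sum_i(W_i-\EE W_i-\EE W_i^2)\Big)
\le\EE\sup\prod_i\exp\Big(\frac{\sigma_i(Z_i-Z_i')}5-\frac{W_i^2+W_i'^2}{10}\Big).
\]
Given the samples, each factor has expectation at most $1$, because $\cosh v\le e^{v^2/2}$ and $(Z_i-Z_i')^2/50\le0.09\,(W_i^2+W_i'^2)$. The right side is therefore at most $N$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{The score of one source}

Fix $p$, $\phi$, $u$ and a source, and drop the source index. In this appendix $x$ and $y$ denote real numbers:
\[
x=\theta-c\in[-1,1],\qquad y=(1-x/\sqrt n)^n,\qquad w=\frac1{p^2\sqrt n},\qquad t=\frac xw .
\]
Let $\psi=\EE X=Q_p(y)$ and $\psi_-=\max\{-\psi,0\}$. We will use $m/(2p)\le n\le m/p$ and $1-\sqrt n\,x\le y\le e^{-\sqrt n\,x}$.

\begin{lemma}
\label{lem:score}
\leavevmode
\begin{enumerate}
\item[(a)] If $x\ge0$, then $0\le\psi\le1$, and $\psi\le at+(a-1)^2$ for every $a\ge0$.
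\item[(b)] If $x<0$, then $\psi=-4v(1+v)$ for some $v\ge|t|/4$, and $1+\psi_-\le4^pe^{\sqrt{pm}\,|x|}$. If also $p\ge10(1+\ell)$ and $|t|\ge100(1+\ell)^2$ for some $\ell\ge0$, then $2v^2\ge e^\ell t^2$.
\item[(c)] In both cases, $|\EE W-\lambda_p\psi|+\EE W^2\le(D/k)(1+\psi_-^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $y=\cos^2\omega$ and $v=\sin^2(p\omega/2)$. Since $p/2$ is an integer, $v\le\frac{p^2}4\sin^2\omega\le t/4$. Moreover $\psi=4v(1-v)\in[0,1]$. The inequality $(2v+a-1)^2\ge0$ gives $\psi\le4av+(a-1)^2\le at+(a-1)^2$.

(b) Write $y=\cosh^2\omega$ with $\omega>0$, and put $v=\sinh^2(p\omega/2)$. Then $\psi=-\sinh^2(p\omega)=-4v(1+v)$. Also $1+\psi_-=\cosh^2(p\omega)\le e^{2p\omega}\le(4y)^p\le4^pe^{\sqrt{pm}\,|x|}$. The ratio
\[
R(\omega)=\frac{\sinh(p\omega/2)}{(p/2)\sinh\omega}=\frac2p\sum_{j=0}^{p/2-1}\cosh\big((p/2-1-2j)\omega\big)
\]
is at least $1$ and is nondecreasing. Since $\sinh^2\omega=y-1\ge|t|/p^2$, we get $v\ge R(\omega)^2|t|/4$.

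Under the additional conditions, put $\omega_0=8(1+\ell)/p\le0.8$. Then $\sinh\omega_0\le10(1+\ell)/p\le\sinh\omega$, so
\[
R(\omega)\ge R(\omega_0)\ge\frac{\sinh(4(1+\ell))}{5(1+\ell)}\ge e^{1+\ell}.
\]
Therefore $2v^2\ge e^{4+4\ell}t^2/8\ge e^\ell t^2$.

(c) Let $\bar y=\max\{1,y\}$. Since $\mathrm{Var}(\phi)\le1/4$,
\[
\EE Y_l^2=\big((1-x/\sqrt n)^2+\mathrm{Var}(\phi)/n\big)^n\le e^{1/4}\bar y^2 .
\]
As $\EE Y_l=y\ge0$, it follows that $\EE(Y_l-\cos^2(\pi l/p))^2\le\EE Y_l^2+1\le4\bar y^2$. The inequality $\cosh^p\omega\le\cosh(p\omega)$ gives $\bar y^p\le1+\psi_-$. By independence of the blocks,
\[
\EE X^2\le16^{p-1}4^p\bar y^{2p}\le64^p(1+\psi_-^2)/8.
\]
Finally, use $|W-\lambda_pX|\le\lambda_p^2X^2/4$, $W^2\le\lambda_p^2X^2$ and $64^p\lambda_p^2=D/k$.
\end{proof}

\subsection{The sum of the scores}

Define $P_p(s)=2(k/s-1)$ if $p<10(1+\ell)$, and $P_p(s)=\min\{2(k/s-1),\,102(1+\ell)^2\}$ otherwise. The next lemma compares the unweighted sum of expected scores with every weighted average of the $g_i$.

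\begin{lemma}
\label{lem:drift}
Let $p$ be even with $2\le p\le\min\{m,\Gamma/2000\}$. Suppose that $u\in[b_*,b_*+1]$ satisfies $u\le g_{\alpha'}+2\rho(s_{\alpha'})$ for all $\alpha'\in\Delta$. Then for every $\alpha\in\Delta$, with $s=s_\alpha$,
\[
\sum_i(\EE W_i+\EE W_i^2)\le3D+\frac{\lambda_pk}w\Big(g_\alpha-u+16\sqrt{\frac D{sm}}+wP_p(s)\Big).
\]
\end{lemma}

\begin{proof}
We have $x_i=\min\{\theta_i,g_i-u\}$. Thus $x_i\le g_i-u$, with equality when $x_i<0$.

\emph{Sources far below the level.} Call $i$ \emph{deep} if $x_i<-8\sqrt{\Gamma/m}$. Let $z_i=|x_i|$ for deep $i$, and $z_i=0$ otherwise. By \eqref{eq:rho}, $\log(k/s')\le\Gamma+D/s'$ and $\Gamma\ge4000$, we have $\sqrt m\,\rho(s')\le2\sqrt\Gamma+4\sqrt{D/s'}$ for all $s'\in[1,k]$. If $z\neq0$, the hypothesis with $\alpha'=z/\|z\|_1$ gives
\[
\frac{\|z\|_2^2}{\|z\|_1}\le4\sqrt{\frac\Gamma m}+8\sqrt{\frac Dm}\,\frac{\|z\|_2}{\|z\|_1}.
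\]
The left side is at least $8\sqrt{\Gamma/m}$, so $\|z\|_2\le16\sqrt{D/m}$. In particular, at most $4D/\Gamma\le D$ sources are deep. Redefine $t_i=0$ for deep $i$. By Cauchy--Schwarz,
\begin{equation}
w\sum_i\alpha_it_i=\sum_i\alpha_i(x_i+z_i)\le g_\alpha-u+16\sqrt{D/(sm)}.
\label{eq:tsum}
\end{equation}

\emph{The other sources.} Suppose that $x_i<0$ and $i$ is not deep. Lemma~\ref{lem:score}(b) and $p\le\Gamma/2000$ give
\[
8^p\sqrt{D/k}\,(1+v_i)^2\le\exp\big(p\log128+16\sqrt{p\Gamma}-\Gamma/2\big)\le e^{-\Gamma/8}\le\tfrac18 .
\]
Hence $(D/k)\psi_i^2=16\lambda_p8^p\sqrt{D/k}\,(1+v_i)^2v_i^2\le2\lambda_pv_i^2$. For these sources put $\nu_i=-4v_i-2v_i^2$. Put $\nu_i=\psi_i$ if $x_i\ge0$, and $\nu_i=0$ if $i$ is deep. We use Lemma~\ref{lem:score}(c) for sources that are not deep and $|W_i|\le1$ for deep ones, and obtain
\begin{equation}
\sum_i(\EE W_i+\EE W_i^2)\le\lambda_p\sum_i\nu_i+3D.
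\label{eq:nusum}
\end{equation}

\emph{Comparison with $\alpha$.} Every source satisfies $\nu_i\le at_i+2(a-1)^2$ for all $a\ge0$. This is trivial for deep sources, and it follows from Lemma~\ref{lem:score}(a) when $x_i\ge0$. In the remaining case it follows from $\nu_i\le t_i-t_i^2/8$ and $(t_i+4(a-1))^2\ge0$. Taking $a=k\alpha_i$ and averaging gives
\[
\frac1k\sum_i\nu_i\le\sum_i\alpha_it_i+2\Big(\frac ks-1\Big).
\]
Now suppose that $p\ge10(1+\ell)$, and put $t_*=100(1+\ell)^2$. Parts (a) and (b) of Lemma~\ref{lem:score} give $\nu_i\le1-\frac ks(-t_i-t_*)_+^2$ for all $i$. With $E=\sum_i\alpha_i(-t_i-t_*)_+$, Cauchy--Schwarz yields
\[
\frac1k\sum_i\nu_i\le1-E^2\le2-E\le\sum_i\alpha_it_i+t_*+2 .
\]
In all cases, then, $\frac1k\sum_i\nu_i\le\sum_i\alpha_it_i+P_p(s)$. Combine this with \eqref{eq:tsum} and \eqref{eq:nusum}.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
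Note that $|G_p|\le1+\sqrt{km}\le km$. The scores depend on $\phi$ only through its values on the sample. For any deterministic choice of levels $u(\phi)\in G_p$, the family $\{(W_i(\phi,u(\phi)))_i\}$ and its negative therefore take at most $\min\{|\Fcal|,km\,\Pi\}$ values on the double sample. Lemma~\ref{lem:offset} applies to both. We work on the event of Lemma~\ref{lem:linear}.

\emph{Validity.} Fix $p$, and let $u^-(\phi)$ be the largest point of $G_p$ not exceeding $\min_ig_i\in[b_*,b_*+1]$. At this level all $x_i\ge0$, so Lemma~\ref{lem:score} gives $\sum_i(-\EE W_i+\EE W_i^2)\le D$. Apply Lemma~\ref{lem:offset} to $-W$ with $t=D+p$. Except with probability $Ne^{-D-p}$, we get $\sum_iW_i(\phi,u^-)\ge-6(D+p)$ for all $\phi$. Since $u^-\le U_0$ by \eqref{eq:U0}, the set in \eqref{eq:Up} contains $u^-$. Thus $U_p\ge u^-+\gamma_p\ge\min_ig_i$. Doing this for each $p$ proves $U\ge\min_ig_i$.

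\emph{Slack at one degree.} Let $p$ be as in Lemma~\ref{lem:drift}, and define the deterministic level
\[
u^+(\phi)=10\gamma_p+\inf_{\alpha\in\Delta}\Big\{g_\alpha+16\sqrt{D/(s_\alpha m)}+wP_p(s_\alpha)\Big\}.
\]
Let $u_0(\phi)<u_1(\phi)<\cdots$ be the points of $G_p$ that are at least $u^+(\phi)$, so that $u_j\ge u^++j\gamma_p$. For each $j\ge0$, apply Lemma~\ref{lem:offset} with $t=D+p+j$ to those $\phi$ for which $u_j(\phi)$ exists.

If $u_j\le U_0$, then \eqref{eq:U0} verifies the hypothesis of Lemma~\ref{lem:drift}. Moreover $\lambda_pk\gamma_p/w=Dp^2\sqrt{n/m}\ge Dp$. Since $D\ge5$ and $p\ge2$,
\[
\sum_iW_i(\phi,u_j)\le3D-(10+j)Dp+5(D+p+j)<-6(D+p).
\]
So no $u_j$ belongs to the set in \eqref{eq:Up}, and that set is nonempty. It follows that $U_p\le u^++\gamma_p$. For every $\alpha$, with $s=s_\alpha$, this gives
\begin{equation}
U_p\le g_\alpha+16\sqrt{\frac D{sm}}+\frac{\sqrt2\,P_p(s)}{\sqrt m\,p^{3/2}}+11\cdot8^p\sqrt{\frac D{km}}.
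\label{eq:onedegree}
\end{equation}
The total failure probability of the events used is at most
\[
Ne^{-D}\Big(1+\sum_{p=2,4,\dots}e^{-p}\Big(1+\sum_{j\ge0}e^{-j}\Big)\Big)\le2Ne^{-D}\le\delta .
\]

\emph{Choice of the degree.} Fix $\alpha$ and put $s=s_\alpha$. Since $U\le b_*+1\le g_\alpha+1$, it suffices to show that
\begin{equation}
\sqrt m\,(U-g_\alpha)\lesssim\sqrt{D/s}+\ell(1+\ell)\Lambda^{-3/2}.
\label{eq:goal}
\end{equation}
By \eqref{eq:rho} and \eqref{eq:U0}, the left side is $\lesssim\sqrt{D/s}+\sqrt{1+\ell}$. This proves \eqref{eq:goal} if $\Gamma<4000$, because then $1+\ell\le k/s\lesssim D/s$. It also proves \eqref{eq:goal} if $s<k/2$ and $\Lambda\le10^5(1+\ell)$.

In the remaining cases $\Gamma\ge4000$, and either $s\ge k/2$ or $\Lambda>10^5(1+\ell)$. Let $p$ be the largest even integer not exceeding $\max\{2,\Lambda/4000\}$. Then $\Lambda/8000\le p\le m$. We claim that
\begin{equation}
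p\le\Gamma/2000\qquad\text{and}\qquad8^p\sqrt{D/k}\lesssim\sqrt{D/k}+\varepsilon\Lambda^{-3/2}.
\label{eq:claim}
\end{equation}
This is clear if $p=2$. If $p>2$, then $\Lambda_0\ge16000$ and $1+\ell\le\Lambda_0/2$. Hence $\varepsilon^2k/D=e^{\Lambda_0}-e^{1+\ell}\ge e^{\Lambda_0/2}$. It follows that $\Gamma\ge\Lambda_0/2\ge2000p$ and that $8^p\sqrt{D/k}\le\varepsilon\,8^{\Lambda_0/4000}e^{-\Lambda_0/4}\lesssim\varepsilon\Lambda^{-3/2}$. This proves \eqref{eq:claim}. In particular $p\le\log k$, so $U\le U_p$.

Finally, $P_p(s)\lesssim\ell(1+\ell)$. For $s\ge k/2$ this follows from $k/s-1\le2\varepsilon\le2\ell$. For $s<k/2$ it follows from $p\ge\Lambda/8000\ge10(1+\ell)$ and $\ell\ge\log2$. Substituting into \eqref{eq:onedegree} proves \eqref{eq:goal}.

The first inequality of \eqref{eq:main} is \eqref{eq:offset}. Inequality \eqref{eq:oracle} follows from $\Lcal_T(\widehat h)\le U(\widehat h)\le U(h)$.
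\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Put $a_i(h,h')=\Lcal_{S_i}(h)-\Lcal_{S_i}(h,h')+\eta_i$. By Theorem~\ref{thm:main}, for all $h$, $h'$ and $\alpha$,
\[
\min_ia_i(h,h')\le2U(\phi_{h,h'})-1\le\sum_i\alpha_ia_i(h,h')+2C\,r(s_\alpha).
\]
By assumption, $a_i(h,h^\circ)\ge\Lcal_T(h)-\Lcal_T(h,h^\circ)$ for every $i$. Taking $h'=h^\circ$ in the definition of $V$ gives $V(h)\ge\Lcal_T(h)$. The upper bound follows from $\Lcal_{\widehat T}(h,h')-\Lcal_{S_\alpha}(h,h')\le e_T+\disc(T,S_\alpha)$.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

Let $B_\theta$ be the law of $m$ independent Bernoulli$(\theta)$ bits, and put $K(P,Q)=\KL(P\|Q)+\KL(Q\|P)$. For a prior $\mu$ on $[0,1]^k$, let $M_\mu=\int\bigotimes_iB_{\theta_i}\,d\mu(\theta)$.

\begin{lemma}
\label{lem:priors}
For the parameters of Theorem~\ref{thm:lower}, there exist a number $\beta$ with $r(s)\lesssim\beta\le1/10$, a prior $\mu_0$ on $[1/4,\,0.26]^k$, and a prior $\mu_1$ on $[1/4-\beta,\,0.26]^k$, such that:
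\begin{enumerate}
\item[(i)] with $\mu_1$-probability at least $1-\delta$, at least $s$ coordinates equal $1/4-\beta$;
\item[(ii)] $K(M_{\mu_0},M_{\mu_1})\le D/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $r(s)\le r_1+r_2(s)$, where
\[
r_1=\min\Big\{1,\sqrt{\frac D{sm}}\Big\},\qquad r_2(s)=\min\Big\{1,\frac{\ell(1+\ell)}{\sqrt m\,\Lambda^{3/2}}\Big\}.
\]
We give two constructions and use the one with the larger $\beta$.

\emph{First construction.} Take $\beta=r_1/10$. Under $\mu_0$ all coordinates equal $1/4$. Under $\mu_1$ the first $s$ coordinates are lowered by $\beta$. The derivative of $\log\frac\theta{1-\theta}$ is at most $10$ on $[0.15,0.25]$, so $K\le10sm\beta^2\le D/10$.

\emph{Second construction.} Assume that $\min\{s,k-s\}\ge20D$. Set
\[
p=\min\{m,\lceil3\Lambda_0\rceil\},\quad A=\frac{\sqrt{p/m}}{100},\quad
a=\min\Big\{\frac p2,\frac{\sqrt{\ell+\ell^2}}5\Big\},\quad\beta=A\sinh^2\frac ap .
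\]
Then $Aa^2/p^2\le\beta\le A\le0.01$ and $p\le4\Lambda$. If $a=\sqrt{\ell+\ell^2}/5$, this gives $\beta\gtrsim r_2(s)$. Otherwise $p/2<(1+\ell)/5\le\Lambda_0/5$, which forces $p=m$ and $\beta\ge1/400$. So $\beta\gtrsim r_2(s)$ in both cases.

Take the nodes $e_j=A\sin^2(\pi j/(2p))$ for $0\le j\le p$. Let $q_j$ be the value at $-\beta$ of the $j$th Lagrange basis polynomial. Then $f(-\beta)=\sum_jq_jf(e_j)$ for every polynomial $f$ of degree at most $p$. The product formula for $q_j$ shows that its sign is $(-1)^j$ and that $q_0\ge1$.

The identities following \eqref{eq:Q} hold for odd $p$ as well. Hence $f(x)=Q_p(1-x/A)$ equals $1$ at odd nodes, $0$ at even nodes, and $-\sinh^2a$ at $-\beta$. Using this $f$ and $f=1$, we get $\sum_{j\text{ odd}}|q_j|=\sinh^2a$ and $\sum_{j\text{ even}}q_j=\cosh^2a$. Put $\kappa=\cosh^{-2}a$, and write $[x]$ for the point mass at $x$. The measures
\[
\nu_0=\kappa\sum_{j\text{ even}}q_j\,[e_j],\qquad
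\nu_1=\kappa\,[-\beta]+\kappa\sum_{j\text{ odd}}|q_j|\,[e_j]
\]
are probability measures with equal moments up to order $p$. They satisfy $\nu_0(\{0\})\ge\kappa$ and $\nu_1(\{-\beta\})=\kappa$. Under $\mu_0$ and $\mu_1$, let the coordinates be iid copies of $1/4+x$, with $x$ drawn from $\nu_0$ and $\nu_1$ respectively.

To prove (i), note that $\log\cosh a\le\min\{a,a^2/2\}\le\ell/4$, using the first entry for $\ell\ge2$ and the second for $\ell\le2$. Thus $\kappa\ge\sqrt{s/k}$. If $s\le k/2$, the expected number of coordinates equal to $1/4-\beta$ is at least $\sqrt2\,s$. If $s>k/2$, the expected number of other coordinates is at most $(k-s)/1.7$. By Chernoff's bounds, (i) fails with probability at most $e^{-\min\{s,k-s\}/20}\le e^{-D}\le\delta$.

To prove (ii), let $P_0$ and $P_1$ be the laws of the $m$ bits of one source under the two priors. Fix $x_0\in\{0,-\beta\}$. Since $\kappa\beta\le\kappa A\sinh^2a=(1-\kappa)A$, the moment differences $d_j=\int(x-x_0)^j\,d(\nu_1-\nu_0)$ satisfy
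\[
|d_j|\le\kappa\beta^j+2(1-\kappa)(2A)^j\le3(1-\kappa)(2A)^j\qquad(j\ge1),
\]
and they vanish for $j\le p$. Put $\theta_0=1/4+x_0$ and $\sigma^2=\theta_0(1-\theta_0)\ge1/10$. For $z\in\{0,1\}^m$,
\[
B_\theta(z)/B_{\theta_0}(z)=\prod_{l=1}^m\big(1+(\theta-\theta_0)(z_l-\theta_0)/\sigma^2\big).
\]
Expand this product and use orthogonality under $B_{\theta_0}$. With $\binom mj\le(em/p)^j$ for $j>p$, we obtain
\[
\sum_z\frac{(P_1-P_0)^2}{B_{\theta_0}}=\sum_{j=p+1}^m\binom mj\frac{d_j^2}{\sigma^{2j}}
\le9(1-\kappa)^2\sum_{j>p}\Big(\frac{40emA^2}p\Big)^j\le(1-\kappa)^2e^{-4p}.
\]
If $p=m$, the first sum over $j$ is empty, so $P_0=P_1$.

Otherwise $p\ge3\Lambda_0$. We have $P_0\ge\kappa B_{1/4}$ and $P_1\ge\kappa B_{1/4-\beta}$, together with $\kappa^{-1}\le e^{2a}\le e^p$ and $1-\kappa\le\varepsilon$. Since the logarithmic mean is at least the harmonic mean,
\[
K(P_0,P_1)\le\frac12\sum_z(P_1-P_0)^2\Big(\frac1{P_0}+\frac1{P_1}\Big)\le\varepsilon^2e^{-3p}.
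\]
Therefore $K(M_{\mu_0},M_{\mu_1})\le k\varepsilon^2e^{-9\Lambda_0}\le De^{-8\Lambda_0}\le D/10$.

\emph{Remaining cases.} Suppose that $\min\{s,k-s\}<20D$. If $s\ge k/2$, then $\ell\le2\varepsilon\le2\sqrt{20D/k}$, so $r_2(s)\lesssim r_1$.

If $s<k/2$, put $s'=\lceil20D\rceil>s$. From $\Lambda\ge\min\{m,1+\ell\}$ we get $r_2(s)\le\min\{1,\sqrt{(1+\ell)/m}\}$. When $k<2s'$, we have $1+\ell\le k/s\lesssim D/s$, and again $r_2(s)\lesssim r_1$. When $k\ge2s'$, the second construction applies with $s'$, and it satisfies (i) for $s$ as well. With $\ell'=\log(k/s')$ we have $\Lambda(s')\lesssim\ell'$, so $r_2(s')\gtrsim\min\{1,\sqrt{\ell'/m}\}$. Since $1+\ell\le\ell'+s'/s$, it follows that $r_2(s)\lesssim r_2(s')+r_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\beta$, $\mu_0$ and $\mu_1$ from Lemma~\ref{lem:priors}. For a hidden index $J\in[N]$, draw independent vectors $\theta^{(J)}\sim\mu_1$ and $\theta^{(j)}\sim\mu_0$ for $j\ne J$. Under $S_i$, the label $y$ is a uniform sign, and the events $x_j\ne y$ have probabilities $\theta_i^{(j)}$, independently of each other and of $y$. Under $T$, the input is uniform and $\EE[y\mid x]=2\beta x_J$.

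The target loss of coordinate $J$ is $1/2-\beta$, and that of every other coordinate is $1/2$. Hence $|\Lcal_T(h)-\Lcal_{S_i}(h)|\le1/4$ for all $h$ and $i$. On the event in (i), the minimum in the theorem is at most $1/2-\beta$.

Any classifier satisfies $\Lcal_T(\widehat h)=1/2-\beta\,\EE_T[\widehat h(x)x_J]$. By Bessel's inequality, at most one $j$ has $\EE_T[\widehat h(x)x_j]\ge3/4$. Call it $\widehat J$, and put $\widehat J=0$ if there is none. The target input distribution is fixed, so $\widehat J$ is a function of $\widehat h$ alone.

Suppose that on every instance the learner comes within $\beta/4$ of the minimum with probability at least $1-\delta$. Let $\mathbb P_J$ be the joint law of the data and the learner's randomness, averaged over the priors. Then $\mathbb P_J(\widehat J=J)\ge1-2\delta$ for all $J$. Some $J\ne1$ therefore has $\mathbb P_1(\widehat J=J)\le2\delta/(N-1)\le4\delta/N$.

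The data consist of the labels and $N$ independent arrays of error bits, and only arrays $1$ and $J$ change law between $\mathbb P_1$ and $\mathbb P_J$. By (ii) and data processing,
\[
\frac D{10}\ge\KL(\mathbb P_J\|\mathbb P_1)\ge\frac78\log\frac N{4\delta}-\log2\ge\frac D8,
\]
where the last step uses $N/\delta\ge32$. This contradiction proves the theorem.
\end{proof}

\paragraph{Deterministic labels.} We now prove the statement that follows Theorem~\ref{thm:lower}. Use the same priors with $\Xcal=\{0,1\}^{N+1}$, all labels equal to $0$, and $\Hcal=\{0,x_0,\dots,x_N\}$. Then $\eta_{\Hcal,i}=0$. Let the coordinates be independent in every domain. Under $S_i$, the mean of $x_0$ is $1/4$ and the mean of $x_j$ is $\theta_i^{(j)}$. Under $T$, all means are $1/2$, except that $x_J$ has mean $1/2-\beta$.

The pairs $(0,x_j)$ contribute at most $1/4$ to the discrepancy, with equality for $j=0$. A pair of distinct coordinates contributes at most $0.7\cdot0.5/2<1/4$. Thus $\disc(T,S_i)=1/4$ on every instance, and the offsets carry no information about $J$. A valid bound is at least $1/2$ on $x_j$ for $j\ne J$. If its slack is below $\beta$ for all $\alpha$ with $s_\alpha=s$, then on the event in (i) it is below $1/2$ on $x_J$. A bound with both properties at confidence $1-\delta$ would identify $J$ with probability at least $1-2\delta$, which was just shown to be impossible.

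\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Let $\Xcal=[0,1]^2$, let all labels be $0$, and let $h_j(x)=x_j$ for $j=1,2$. Put $\beta=1/(16\sqrt m)$. For $I\subset[k]$ with $|I|=k/16$, let $v_I$ equal $1-\beta$ on $I$ and $3/2$ elsewhere. Fix an $I$ that maximizes $\Phi(v_I)$.

On every source, $x_1$ is uniform on $\{1/4,3/4\}$. Let $x_2=1/2-\beta$ on the sources in $I$, and $x_2=1$ on the others. The target is concentrated at $(1,1-\beta)$. Every label discrepancy equals $1/2$, and the vector passed to $\Phi$ for $h_2$ is $v_I$. Uniform weights on $I$ show that the minimum in the proposition is at most $1-\beta$.

We have $\Lcal_{\widehat S_i}(h_1)=1/2+Z_i/(4\sqrt m)$, where $Z_i$ is symmetric, $\EE Z_i^2=1$ and $\EE Z_i^4\le3$. The Paley--Zygmund inequality gives $\Pr(Z_i\le-1/2)\ge3/32$. By Hoeffding's inequality, with probability at least $1-e^{-k/512}$, this event occurs on some set $I'$ of $k/16$ sources. The vector for $h_1$ is then strictly below $v_{I'}$ in every coordinate, so its $\Phi$-value is less than $\Phi(v_{I'})\le\Phi(v_I)$. The rule selects $h_1$, whose target loss is $1$.
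\end{proof}

\end{document}
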